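# Freezing and ageing at the pole of explosive neural networks with random biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks with negative curvature $\gamma$ cool themselves as their energy falls. Their effective temperature vanishes at a finite energy, where the deformed exponential has a pole, and their mean-field theory assumes that this energy is out of reach. Here we determine what happens when it is reached. We consider networks of $N\to\infty$ neurons, with $|\gamma|\propto1/N$, Hebbian or Sherrington–Kirkpatrick couplings, and Gaussian biases of arbitrarily small fixed variance. We identify parameter ranges in which Glauber dynamics hits the pole at positive speed. Whenever it does, we prove that the network freezes and then ages by laws that contain no parameter other than $\gamma$. The frozen state survives until time $t$ with asymptotic probability $t^{-|\gamma|}$. For $1\ll t^{|\gamma|}\le N^{1/200}$, the distance from that state is $t^{|\gamma|/2}$ times a random variable with an explicit limit law of mean $\pi/\sqrt2$. Consequently, at every memory load there are curvatures for which a network started at a stored pattern stays close to it for a time $e^{cN\ln N}$.

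## Introduction

Aguilera, Morales, Rosas and Shimazaki [1] introduced curved neural networks, in which a single deformation parameter generates interactions of every order. For negative curvature, a fall in energy lowers the effective temperature, which drives the energy down further. This feedback accelerates memory retrieval and produces discontinuous phase transitions. The models have since been fitted to neural recordings [2].

The feedback has an end point, because the effective temperature is exactly zero at a finite energy. The analysis of Ref. [1] sets this point aside by assuming that the argument of the deformed exponential stays positive. For sufficiently negative curvature, however, the end point lies inside the energy spectrum. What does a self-annealing network do when it reaches absolute zero?

Mean-field equations cannot answer this question, since the outcome is decided by energy differences of order $1/N$. The natural language is that of trap models and ageing [3–5]. The closest rigorous results there concern Metropolis dynamics with independent energies [6,7], or correlated energies with a dynamics that chooses its moves blindly [8]. A curved network has correlated energies, and it has consulted them of order $N$ times before it arrives at the pole.

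Here we solve this problem for networks with random biases, using their original Glauber dynamics. The contributions are (i) sufficient conditions for hitting the pole, (ii) exact laws for the subsequent freezing and ageing, valid up to times $e^{cN\ln N}$ for a small constant $c$, and (iii) a proof that suitable curvatures retain a stored pattern for such times at any memory load.

## Results

### The pole of a curved neural network

Consider $N$ neurons $x_i=\pm1$ with energy

$$E(x)=-\sum_iH_ix_i-\sum_{i<j}W_{ij}x_ix_j,$$

where $W$ is symmetric with zero diagonal. The curved network has distribution $p_\gamma(x)\propto[1-\gamma\beta E(x)]_+^{1/\gamma}$, with $\gamma=\gamma'/(N\beta)$. As in Ref. [1], states with a non-positive bracket have probability zero. We fix $\beta>0$ and $\gamma'<0$, and define

$$n=\frac1{|\gamma|}=\frac{N\beta}{|\gamma'|},\qquad D(x)=E(x)+\frac N{|\gamma'|}.\tag{1}$$

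We call $D$ the *gap* to the pole. Then $p_\gamma\propto D^{-n}$ on $\{D>0\}$, and the effective inverse temperature is $\beta'=n/D$.

Let $x^i$ be the state $x$ with neuron $i$ flipped, so that

$$D(x^i)=D(x)+2y_i(x),\qquad y_i(x)=x_i\big(H_i+(Wx)_i\big).\tag{2}$$

In Glauber dynamics, each neuron is picked at rate one. It then flips with probability

$$\frac1{1+\big(D(x^i)/D(x)\big)^n}\tag{3}$$

if $D(x^i)>0$, and does not flip otherwise. We write $x(t)$ for the state at time $t$, and $D_k$ for the gap after $k$ updates.

Throughout, the biases $H_i$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of $W$ and $x(0)$, with $\sigma>0$ fixed. Probabilities refer jointly to the disorder and the dynamics, and "whp" means with probability tending to one as $N\to\infty$.

We call the couplings *regular* if, whp:

- **(W1)** the operator norm of $W$ is at most a constant;
- **(W2)** $\max_{ij}|W_{ij}|\le N^{-1/2}\ln N$;
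- **(W3)** for every non-zero $v\in\{0,\pm1\}^N$ with at most $N^{0.1}$ non-zero entries, no interval of length $1/N$ contains more than $N^{1/2}\ln N$ of the numbers $(Wv)_j$.

Our examples are Hebbian couplings $W_{ij}=N^{-1}\sum_{a\le M}\xi_i^a\xi_j^a$, with $M=\lfloor\alpha N\rfloor$ independent uniform patterns, and Sherrington–Kirkpatrick (SK) couplings, which are independent $\mathcal N(0,1/N)$ variables.

### Hitting the pole in finite time

Let $T$ be the first $k$ with $D_k\le\ln^2N$. We say that the network *hits the pole* if, for some constant $c>0$, whp

$$D_0\ge cN,\qquad T<\infty,\qquad D_k\ge c\,(T-k)\quad\text{for all }k\le T.\tag{4}$$

Thus the gap closes at positive speed, within a bounded number of updates per neuron.

**Theorem 1.** *Hebbian and SK couplings are regular. Moreover:*

*(a) For all $\alpha,\beta,r>0$ there is $\gamma_0'\in(-2,0)$ with the following property. If $-2<\gamma'<\gamma_0'$ and $\sigma\le1$, the Hebbian network started at $\xi^1$ hits the pole, and $T<rN$ whp.*

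*(b) The SK network started at a fixed state hits the pole if $2/|\gamma'|+\sigma<\beta/(25+5\beta)$.*

The proof is in Supplementary Note 1. The value $\gamma'=-2$ places the pole at the energy of a stored pattern.

### Universal laws of freezing and ageing

Our main result describes the subsequent motion. We use $x(N)$, the state at time $N$, as the reference state, and write $\operatorname{dist}$ for Hamming distance. A sequence of times $t=t_N$ is *admissible* if

$$t^{|\gamma|}\to\infty\qquad\text{and}\qquad t^{|\gamma|}\le N^{1/200}.$$

**Theorem 2.** *Suppose that a network with regular couplings and Gaussian biases hits the pole.*

*(a) Freezing. Uniformly in $t\ge N$,*

$$P\big(\text{no neuron flips during }[N,t]\big)=t^{-|\gamma|}+o(1).\tag{5}$$

*(b) Creep. For admissible $t$, the ratio $\operatorname{dist}(x(t),x(N))/t^{|\gamma|/2}$ converges in distribution to the random variable $\mathcal L$ defined by*

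$$\mathbb E\,e^{-s\mathcal L}=\exp\left(-\int_{-\infty}^{\infty}\frac{s\,dw}{s+\sqrt2\cosh w}\right),\qquad s\ge0.\tag{6}$$

*(c) Ageing. For admissible $t_1\le t_2$,*

$$P\big(x(t_1)=x(t_2)\big)=(t_1/t_2)^{|\gamma|}+o(1).\tag{7}$$

*(d) Confinement. Whp, the state stays within distance $N^{1/100}$ of $x(N)$ from update $T$ until time $N^{n/200}$.*

The proof occupies Supplementary Notes 2–5. For $s<\sqrt2$, the integral in (6) equals $2s\arccos(s/\sqrt2)/\sqrt{2-s^2}$. The variable $\mathcal L$ has mean $\pi/\sqrt2$ and variance $2$.

The couplings, the load, the bias strength and the initial state are absent from (5)–(7), even as prefactors. Equation (5) says that the logarithm of the frozen state's lifetime, divided by $n$, converges to a standard exponential variable. The activation barrier per neuron therefore remains random in the thermodynamic limit.

### Self-organisation to a percolation threshold

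The mechanism behind the proof is as follows. Near the pole, only neurons with almost vanishing input can flip. Each flip changes the other inputs by about $N^{-1/2}$, which is far more than the final gap of order $1/N$. Every flip therefore exposes a new set of candidates. We show that the accessible states form a tree, on which the rescaled gaps of the children of each state are a unit-rate Poisson process.

On this tree, the states with rescaled gap below $h$ percolate when $h>1$. The dynamics moves over the lowest available barriers, and their heights fall towards this critical value without any tuning. A state with small rescaled gap $d$ then holds the network for a time of about $d^{-n}$. At time $t$, the network sits at the first state it has found with $d<t^{-|\gamma|}$. The search takes place on a nearly critical tree, where distance scales as the square root of volume. This accounts for the exponent $|\gamma|/2$. The density of near-zero inputs only sets the unit of $d$, so it cancels.

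### Memory retention at arbitrary load

Theorems 1(a) and 2(d) give the following.

**Corollary.** *Fix any $\alpha,\beta,r>0$, and take $\gamma'$ and $\sigma$ as in Theorem 1(a). Whp, the Hebbian network started at a given stored pattern keeps overlap at least $1-3r$ with it at all times*

$$t\le\exp(\beta N\ln N/400).$$

For the flat network, replica theory predicts retrieval states only for $\alpha$ below about $0.138$ [9], and extensive energy barriers around the patterns have been proved at small load [10]. The corollary has no restriction on $\alpha$.

Its time scale is also inaccessible away from the pole. In a flat network, or a curved one whose bracket is bounded away from zero, all probabilities lie within a factor $e^{CN}$ of one another. Comparison with the random walk on the hypercube then bounds the mixing time by $e^{C'N}$.

The corollary concerns retention, and does not assert a basin of attraction. By Theorem 2, any other input that hits the pole is held equally long near the place where it arrives.

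### Comparison with other models of ageing

The closest physical precedent is due to Junier and Kurchan [5]. They argued, with numerical support, that number partitioning with a logarithmic cost realises Bouchaud's trap model [3]. The weight $D^{-n}$ has the same singularity, and its local statistics recall the local random-energy picture of Bauke and Mertens [11]. Our limiting walk is a low-temperature Barrat–Mézard model [4], whose sparse-network version was studied in Ref. [12]. Equation (7) has the form of the extremal ageing law that Ben Arous and Gün [8] proved for random hopping dynamics on subexponential time scales.

The link between strongly disordered walks and invasion percolation is due to Newman and Stein [13]. Supplementary Note 4 adapts the backbone decomposition of Angel et al. [14] and Addario-Berry et al. [15] to an invasion stopped at a deep trap. What we add is the derivation of this structure from a neural network after a macroscopic relaxation, together with the displacement law (6).

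## Discussion

The feedback that accelerates a curved network also arrests it. Once the pole is hit, the curvature becomes the exponent of a family of exact laws, and the network holds its state for longer than any flat network with extensive energy.

The results have three limitations. First, the conditions of Theorem 1 are only sufficient, and we have not located the boundary of the region in which the pole is hit. Second, the laws are asymptotic, and the exponent $1/200$ comes from the proof. Third, the proof needs random biases. Without them, Hebbian energies lie on a lattice whose spacing is comparable to the final gap, so different laws should be expected.

Associative memories can improve a noisy cue transiently even above capacity [16]. It would be interesting to know how much of that improvement a well-placed pole can preserve.

## References

1. M. Aguilera, P. A. Morales, F. E. Rosas and H. Shimazaki, Explosive neural networks via higher-order interactions in curved statistical manifolds, arXiv:2408.02326.
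2. P. A. Morales, T. Marchal and H. Shimazaki, Curved geometry of collective neural activity across the mouse brain, arXiv:2611.38947.
3. J.-P. Bouchaud, J. Phys. I France **2**, 1705 (1992).
4. A. Barrat and M. Mézard, Phase space diffusion and low temperature aging, arXiv:cond-mat/9504088.
5. I. Junier and J. Kurchan, Microscopic realizations of the trap model, arXiv:cond-mat/0311158.
6. J. Černý and T. Wassmer, Probab. Theory Relat. Fields **167**, 253 (2017).
7. V. Gayrard, Probab. Theory Relat. Fields **174**, 501 (2019).
8. G. Ben Arous and O. Gün, Commun. Pure Appl. Math. **65**, 77 (2012).
9. D. J. Amit, H. Gutfreund and H. Sompolinsky, Phys. Rev. Lett. **55**, 1530 (1985).
10. C. M. Newman, Neural Networks **1**, 223 (1988).
11. H. Bauke and S. Mertens, Phys. Rev. E **70**, 025102 (2004).
12. D. Tapias, E. Paprotzki and P. Sollich, arXiv:2005.04994.
13. C. M. Newman and D. L. Stein, Ann. Inst. H. Poincaré Probab. Stat. **31**, 249 (1995).
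14. O. Angel, J. Goodman, F. den Hollander and G. Slade, Ann. Probab. **36**, 420 (2008).
15. L. Addario-Berry, S. Griffiths and R. J. Kang, Ann. Appl. Probab. **22**, 931 (2012).
16. D. G. Clark, Transient dynamics of associative memory models, arXiv:2506.05303.
17. R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).
18. P. Erdős, Bull. Amer. Math. Soc. **51**, 898 (1945).
19. R. Lyons and Y. Peres, *Probability on Trees and Networks* (Cambridge University Press, 2016), Ch. 2.

---

# Supplementary Information

The letters $c,C$ denote positive constants independent of $N$. We write $a\lesssim b$ for $a\le b\ln^CN$, and $O_P(1)$ for a quantity bounded in probability. The state after $k$ updates is $x^{(k)}$, and $i_k$ is the neuron picked in that state. Whp $\|H\|^2\le CN$, so (W1) gives

$$\sum_iy_i(x)^2\le CN\quad\text{and}\quad D(x)\le CN\qquad\text{for all }x.\tag{S1}$$

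## Supplementary Note 1: Conditions for hitting the pole

### Regularity of the couplings

Conditions (W1) and (W2) are standard sub-Gaussian bounds [17]. For (W3), fix $v$ and an interval $I$ of length $1/N$, and consider $j$ outside the support of $v$.

For SK couplings, the $(Wv)_j$ are independent Gaussians of variance at least $1/N$. Each lies in $I$ with probability at most $N^{-1/2}$.

For Hebbian couplings, $N(Wv)_j=\sum_as_a\xi_j^a$, where $s_a=\sum_iv_i\xi_i^a$. The integers $s_a$ are independent, and each is non-zero with probability at least $1/2$. At least $M/4$ are therefore non-zero, except with probability $e^{-cN}$. The Erdős–Littlewood–Offord inequality [18] states that a randomly signed sum of $m$ numbers of modulus at least one lies in a unit interval with probability at most $C/\sqrt m$. So, given $(s_a)$, the events $(Wv)_j\in I$ are independent and have probability at most $CN^{-1/2}$.

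In both cases, more than $\frac14\sqrt N\ln N$ of these events occur with probability at most $e^{-\sqrt N}$. A union bound over at most $(3N)^{N^{0.1}}$ vectors and a polynomial grid of intervals proves (W3).

### A drift criterion

Define

$$\mu(x)=\frac1N\sum_iy_i(x)\big(\tanh(\beta'(x)y_i(x))-1\big).$$

**Lemma 1.** *Suppose that $\mu\ge\mu_0>0$ on a set $\Omega\ni x(0)$ of states with positive gap. Let $T'$ be the smaller of $T$ and the first exit from $\Omega$. Then whp $T'<\infty$ and*

$$\mu_0(T'-k)/4\le D_k\le D_0+\ln^2N\qquad\text{for all }k\le T'.$$

*Proof.* Consider a state of $\Omega$ with $D>\ln^2N$. Let $X$ be the next increment of $D$, truncated from below at $-2R$. For $|y_i|\le R$, the probability (3) equals $\frac12(1-\tanh\beta'y_i)+o(1)$. By (S1), the other neurons contribute $O(1/R)$ to both $\mathbb EX$ and $\mu$. Hence $\mathbb EX\le-3\mu_0/4$ for a large constant $R$.

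By (S1), an increase of size $s$ has $s\le C\sqrt N$ and is accepted with probability at most $(1+s/CN)^{-n}\le e^{-cs}$. Thus $\mathbb Ee^{a(X+\mu_0/2)}\le1$ for a small constant $a>0$, and $e^{a(D_k+\mu_0k/2)}$ is a supermartingale until $T'$.

The maximal inequality gives the upper bound on $D_k$. It also shows that, at any $k<T'$, the conditional probability of $T'-k>4D_k/\mu_0$ is at most $e^{-aD_k}\le e^{-a\ln^2N}$. Apply this first at $k=0$, and then at all $k\le CN$. ∎

### Hebbian networks

Let $\chi=1/|\gamma'|-1/2>0$. Since $E(\xi^1)=-N/2+o(N)$ whp, we have $D_0=(\chi+o(1))N$.

By the central limit theorem over the other patterns, any two of the $y_i(\xi^1)$ converge to independent $\mathcal N(1,\alpha+\sigma^2)$ variables. Their fourth moments are bounded. Writing $y_-=\max(-y,0)$, it follows that whp

$$\frac1N\sum_iy_i(\xi^1)_-\ge\mu_0-o(1),\qquad\mu_0=\mathbb E(1+\sqrt\alpha\,g)_->0,$$

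where $g$ is a standard Gaussian.

Take $\Omega=\{\operatorname{dist}(x,\xi^1)\le rN,\ 0<D\le2\chi N\}$. On this set, (W1), (S1) and Cauchy–Schwarz give $\sum_i|y_i(x)-y_i(\xi^1)|\le C\sqrt rN$. We also have $y(\tanh\beta'y-1)\ge2y_--1/\beta'$ and $1/\beta'\le4\chi/\beta$. Therefore

$$\mu\ge2\mu_0-C\sqrt r-4\chi/\beta-o(1)\ge\mu_0,$$

after decreasing $r$ if necessary and taking $\chi$ small. The constants are uniform in $\sigma\le1$. If also $\chi<r\mu_0/5$, Lemma 1 gives $T'<rN$ and excludes an exit from $\Omega$. This proves Theorem 1(a).

### Sherrington–Kirkpatrick networks

For fixed $x$ and $H$, the vector $y(x)$ is Gaussian with covariance at least $(1-2/N)I$. The $\ell^1$ ball of radius $N/5$ has volume at most $(2e/5)^N$. Since $4e/(5\sqrt{2\pi})<1$, a union bound shows that whp $\sum_i|y_i(x)|\ge N/5$ for all $x$.

On $\Omega=\{0<D\le D_0+\ln^2N\}$ we have, whp, $\beta'\ge\beta-o(1)$ and

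$$\sum_iy_i=-2E-H\cdot x\le(2/|\gamma'|+\sigma)N.$$

The inequality $\tanh s\ge s/(1+s)$ and the convexity of $s^2/(1+s)$ on $s\ge0$ then give

$$\mu\ge\frac\beta{25+5\beta}-\frac2{|\gamma'|}-\sigma-o(1).$$

Lemma 1 proves Theorem 1(b).

## Supplementary Note 2: The randomness left by the relaxation

From now on we assume the hypotheses of Theorem 2 and condition on $W$ and $x(0)$. We show that the relaxation reveals almost nothing about the fine values of most biases.

### The history and its likelihood

Let $\Delta=\ln^4N$. At each $k$, toss a coin that shows heads with probability $(1-D_k/\Delta)_+$, and let $\tau$ be the first head. The coins do not affect the dynamics. They serve to make the likelihood below Lipschitz.

The *history* $\omega$ consists of $\tau$, the picks and states up to $x^{(\tau)}$, and a neuron $j_0$ drawn uniformly from those not yet picked. Let $D_k'$ be the gap proposed at step $k$, and $P_k$ the probability of the outcome observed there. Let $\mathcal G$ be the event that:

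- **(G1)** $\tau\le CN$; $D_k\ge c(\tau-k+\Delta)$ for $k\le\tau$; and $|D_k'-D_k|\le D_k^{3/4}$ for $k<\tau$;
- **(G2)** $P_k\ge N^{-2}$ for $k<\tau$, and $\max_i|H_i|\le\ln N$;
- **(G3)** no neuron is picked more than $\ln N$ times before $\tau$, and $D_k\ge N^{0.1}$ whenever $i_k$ is picked again before $\tau$.

This event holds whp. By (S1), the inequality $|D_k'-D_k|\le D_k^{3/4}$ fails with conditional probability at most $CD_k^{-3/2}$. Under (4), these probabilities sum to $O(1/\ln N)$ over $k<T$. The gap therefore spends at least $c\ln N$ steps in $[\Delta/2,3\Delta/4]$ before falling below $\Delta/2$, and whp a head occurs first. This gives $\tau<T$ and (G1).

Condition (G2) and the first part of (G3) are union bounds. Finally, once the gap falls below $N^{0.1}$, at most $CN^{0.1}$ updates remain before $T$, and whp they pick distinct neurons.

Let $B$ be the set of neurons picked at steps $k$ with $|k-\tau|\le N^{0.97}$. For a large constant $C$, define

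$$L_j=C\ln^2N+C\sum_{k<\tau:\ i_k=j}^{\prime}\frac N{\tau-k+N^{0.1}},$$

where the prime omits the last pick of $j$ before $\tau$. Then

$$\sum_jL_j\lesssim N\ \text{ if }\tau\le CN,\qquad\sum_{j\in B}L_j\lesssim N^{0.97}\ \text{ whp}.\tag{S2}$$

For the second bound, replace $\tau$ by a fixed integer at most $CN$ and read the picks backwards. Step $k$ contributes only if $i_k$ recurs later within the range defining $B$. This has conditional probability at most $3N^{-0.03}$. Each contribution is at most $CN^{0.9}$, so Chernoff's bound gives failure probability at most $e^{-N^{0.07}}$. This can be summed over the possible values of $\tau$.

Write $y_j=y_j(x^{(\tau)})$. Given $\omega$, we use $D_\tau$ and $(y_j)_{j\ne j_0}$ as affine coordinates for $H$. Raising $y_j$ by $s$ changes only $H_j$ and $H_{j_0}$. It adds $2s$ to the gap of each visited or proposed state that differs from $x^{(\tau)}$ at $j$, and leaves the gaps of the other visited or proposed states unchanged. The conditional density of the coordinates is proportional to

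$$\pi=e^{-\|H\|^2/2\sigma^2}\,(1-D_\tau/\Delta)_+\prod_{k<\tau}P_k\min(1,D_k/\Delta).\tag{S3}$$

### An upper bound on the density

**Lemma 2.** *Let $j\ne j_0$. Given $\omega$ and all other coordinates, the density of $y_j$ is at most $2L_j$ wherever $\mathcal G$ holds.*

*Proof.* Start from a point of $\mathcal G$ and raise $y_j$ by $s\in[0,1/L_j]$. Put $\ell_k=n\ln(D_k'/D_k)$, so that $P_k=1/(1+e^{\pm\ell_k})$. Then

$$|\partial\ln P_k/\partial\ell_k|=1-P_k,\qquad(1-P_k)|\ell_k|\le1+\ln(1/P_k).$$

If $i_k\ne j$, the two gaps move together, so $|\partial_s\ell_k|\le C|\ell_k|/D_k$. Thus $\ell_k$ changes by a factor $1+o(1)$, and $P_k\ge N^{-3}$ throughout. These steps, the coins and the Gaussian factor contribute at most

$$C\ln N\Big(1+\sum_k1/D_k\Big)\le C\ln^2N$$

to $|\partial_s\ln\pi|$.

A step with $i_k=j$ contributes at most $Cn/D_k$. Unless it is the last such step, (G1) and (G3) bound this by the corresponding term of $L_j$. At the last such step, the outcome agrees with $x^{(\tau)}$ at $j$, so raising $y_j$ only increases $P_k$.

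Hence $\partial_s\ln\pi\ge-L_j$. The integral of $\pi$ over the segment is therefore at least $(1-e^{-1})/L_j$ times its initial value, which proves the lemma. ∎

### Neurons that have not been picked

We also use a second filtration. At step $k$, reveal $D_0$, the trajectory and coins so far, and the biases of the neurons already picked. These data determine every gap used so far. On the set $U_k$ of unpicked neurons, the variables $H_jx_j$ are therefore independent Gaussians conditioned only on their mean $\bar H_k$. They can be represented as

$$H_jx_j=\zeta_j-\bar\zeta+\bar H_k,\tag{S4}$$

with fresh independent $\zeta_j\sim\mathcal N(0,\sigma^2)$ whose mean is $\bar\zeta$.

The picks are independent of $H$. So whp $|U_k|\ge cN$ and $|\bar H_k|\le N^{-1/2}\ln N$ for all $k\le CN$. By (W1), at least half of $U_k$ satisfies $|(Wx^{(k)})_j|\le C$.

### Near-uniformity of the small inputs

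Set

$$\eta=N^{-0.4},\qquad A=\{j\notin B\cup\{j_0\}:|y_j|\le\eta\}.$$

Let $\mathcal F$ record $\omega$, the picks defining $B$, the set $A$, and all coordinates except $(y_j)_{j\in A}$.

**Lemma 3.** *Whp, $cN\eta\le|A|\lesssim N\eta$ and $|y_{j_0}|>\eta$. Moreover, whp $\mathcal F$ has the following property. Given $\mathcal F$ and any values of the other coordinates in $A$, each $y_j$ with $j\in A$ has density $(1+O(N^{-0.1}))/(2\eta)$ on $[-\eta,\eta]$.*

*Proof.* The lower bound on $|A|$ is a binomial estimate using (S4) at $k=\tau$, because $|B|=o(N)$ and whp $|\bar\zeta|+|\bar H_\tau|\ll\eta$. By Lemma 2, (S2) and Markov's inequality, whp $\lesssim N\eta$ neurons have $|y_j|\le\eta$. The uniformly chosen $j_0$ is whp not one of them.

Now suppose that the box $[-\eta,\eta]^A$ contains a point of $\mathcal G$, as it does whp. Across the box, $D_k$ changes by at most $4\eta(\tau-k)=O(\eta)D_k$. The difference $D_k'-D_k$ changes only if $i_k\in A$. It then changes by at most $4\eta$, and $n/D_k\le CN^{0.03}$ because $i_k\notin B$. Thus $\ell_k$ becomes $(1+o(1))\ell_k+o(1)$, and $P_k\ge N^{-3}$ on the whole box.

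On the box we also have $|H_{j_0}|\le\ln N+2\eta|A|\lesssim N^{0.2}$. The estimates in the proof of Lemma 2, now applied to every pick of $j$, give $|\partial\ln\pi/\partial y_j|\lesssim N^{0.2}$ for $j\in A$. Multiplying by $2\eta$ proves the claim. ∎

### The final descent

Let $\delta=N^{-0.99}$ and $S=\ln^{10}N$. Let $\tau_1$ be the first $k$ with $D_k\le\delta$.

**Lemma 4.** *Whp $\sum_{\tau\le k<\tau_1}D_k\le S$. Moreover, whp $\tau_1-\tau\le S/\delta$, and $D_k\le2S/(k-\tau)$ for $\tau<k<\tau_1$.*

*Proof.* Consider the first $N^{0.995}$ steps after $\tau$, stopping at $\tau_1$. A move that raises $\ln D$ by more than $3\ln N/n$ is accepted with probability at most $N^{-3}$. So whp the upward moves add $o(1)$ to $\ln D$ in total.

Call a step a success if it lowers the gap by between $\frac12\min(D_k,1)$ and $\min(D_k,1)$. By (S4), its conditional probability is at least $c\min(D_k,1)$. Each success lowers $\ln D$ by at least $1/(4\Delta)$, so there are at most $C\Delta\ln N$ of them.

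Stop also if the bounds on upward moves, $U_k$ or $\bar H_k$ fail. Optional stopping gives $\mathbb E\sum\min(D_k,1)\le C\Delta\ln N$, and hence $\mathbb E\sum D_k\le C\Delta^2\ln N=o(S)$. Each term exceeds $\delta$, so whp $\tau_1$ occurs within $S/\delta\ll N^{0.995}$ steps. The last claim follows because $D_k\le2D_l$ for $\tau\le l\le k$. ∎

## Supplementary Note 3: The landscape near the pole

Give each state $z$ the *label* $d_z=|A|D(z)/(4\eta)$, and set $\Lambda=|A|\delta/(4\eta)$. By Lemma 3, whp $cN^{0.01}\le\Lambda\lesssim N^{0.01}$.

The *Poisson tree* is the rooted tree in which the labels of the children of each vertex form an independent unit-rate Poisson process on $(0,\Lambda]$. To *open* a state or vertex is to reveal its neighbours with labels in this range. An *exploration* starts at the root and opens vertices already seen, one at a time, by any adaptive and possibly random rule.

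**Lemma 5.** *An exploration from $x^{(\tau_1)}$ with at most $K=N^{0.01}$ openings can be coupled to agree whp with the same exploration of a Poisson tree with the same root label. On the explored states, Hamming distance then equals tree distance. Whp the root label lies in $[\Lambda N^{-0.005},\Lambda(1-N^{-0.005})]$.*

*Proof.* **Queries.** We generate everything after $\tau$ by asking whether $D(z^j)$ lies in a given interval. On the answer yes, we reveal $y_j$ and call $j$ *known*. For a neuron that has not flipped since $\tau$,

$$y_j(z)=y_j+x_j^{(\tau)}\big(W(z-x^{(\tau)})\big)_j.\tag{S5}$$

A query therefore asks whether $y_j$ lies in a certain *window*, of half the length of the interval.

At a step $k\in[\tau,\tau_1)$, we query $i_k$ with the interval $(0,2D_k]$ and reject the move on the answer no. This alters the dynamics with probability at most $2^{-n}$ per step. We abort if $\sum D_k$ would exceed $S$. To open a state, we query all neurons in turn with the interval $(0,\delta]$.

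We always let $j_0$ answer no. This is correct whp: $j_0$ is not picked during the descent, and $|y_{j_0}|>\eta$ will place it outside all later windows.

**First answers.** Fix $j\ne j_0$, and rerun the procedure with $j$ always answering no. During the descent, this run does not depend on $y_j$. If $j\in B$, the same holds during the exploration. The rerun agrees with the true run until the first yes of $j$.

By Lemma 2, the probability that $\mathcal G$ holds and this first yes falls in designated parts of the windows is at most the expectation of $2L_j$ times their total length in the rerun. Each step picks $j$ with probability $1/N$. Summing over $j$ on the events in (S2) gives four bounds:

1. The expected number of neurons that become known during the descent is $\lesssim S$. So whp there are $\lesssim1$ of them, and none is picked again in the at most $S/\delta$ steps of the descent.
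2. The descent ends at a step $k\le\tau+N^{0.97}$ with probability $\lesssim N^{0.97}\delta+o(1)$.
3. It ends within $N^{-0.005}\delta$ of $0$ or $\delta$ with probability $\lesssim SN^{-0.005}+o(1)$.
4. A neuron of $B$ first answers yes after step $\tau+N^{0.97}$ with probability $\lesssim N^{0.97}(S/N+K\delta)+o(1)$.

Here the $o(1)$ terms are the probabilities of the exceptional events already excluded, and they carry no logarithmic factor. The probabilities in 2–4 thus tend to zero, and we exclude those events too. Bound 3 gives the claim about the root label.

All states considered lie within distance $2K$ of $x^{(\tau)}$. By (W2), the shift in (S5) is at most $\eta/4$. After step $\tau+N^{0.97}$, Lemma 4 shows that a yes requires $|y_j(z)|\lesssim N^{-0.97}$. From then on, all windows of unknown neurons lie in $[-\eta/2,\eta/2]$, and only neurons of $A$ become known. Before then, no neuron of $A$ is queried.

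**Remaining densities.** Condition on $\mathcal F$. Whp each neuron is picked at most $\ln N$ times during the descent, so the windows of any $j\in A$ have total length $\lesssim N^{-0.97}$. By Lemma 3, given all answers so far, an unknown $y_j$ with $j\in A$ has density

$$(1+O(N^{-0.1}))/(2\eta)\tag{S6}$$

on $[-\eta,\eta]$ outside its earlier windows. Each opening therefore makes $O(\Lambda)$ neurons known on average. Whp, $\lesssim N^{0.02}$ neurons ever become known.

**Excluding cycles.** Call an unknown $i\in A$ *resonant* at $z$ if either

- $|(W(z-z'))_i|\le N^{-0.96}$ for another state $z'$ visited or found since $\tau$; or
- $\big||y_j(z)|-2|W_{ij}|\big|\le\delta$ for some known $j$.

As long as each new state comes from a newly known neuron, there are $\lesssim N^{0.02}$ states. Condition (W3) then bounds the number of resonant neurons by $\lesssim N^{0.02+0.04+0.5}=N^{0.56}$. By (S6), the probability that a resonant neuron ever answers yes is

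$$\lesssim N^{0.56}(S/N+K\delta)/\eta\lesssim N^{-0.02}.$$

Suppose that none does. Let $z$ be a state about to be opened, created by flipping neuron $i$, and let $j\ne i$ be known. If $j$ was known before $z$ was created, the failure of the second condition for $i$ gives $|y_j(z)|>\delta$. If $j$ became known later, at another state, the failure of the first condition for $j$ gives the same conclusion. Either way, $j$ answers no at $z$.

Neuron $i$ leads back to the parent of $z$ or, at the root, to a gap above $\delta$. Hence every new state does come from a newly known neuron. The explored graph is a tree whose edges flip distinct neurons.

**Poisson statistics.** The window of a non-resonant neuron at an opening is disjoint from its earlier windows. By (S6), it produces a child with gap in $dD$ with conditional probability $(1+O(N^{-0.1}))\,dD/(4\eta)$. Couple the answers successively with independent Poisson processes of intensity $dD/(4\eta)$, one for each neuron of $A$. Over $K$ openings, the error is

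$$\lesssim K\big(\Lambda N^{-0.1}+N^{0.56}\delta/\eta+\Lambda^2/|A|\big),$$

which tends to zero. In label units, the superposition has unit rate. ∎

## Supplementary Note 4: The path to a deep trap

We now work on the Poisson tree. Let $t$ be admissible, and put $\theta=t^{|\gamma|}$ and $\epsilon=1/\theta$. A *trap* is a vertex with label at most $\epsilon$.

Let $Z(u)$ be the infimum, over downward paths from $u$ to a trap, of the largest label on the path. Let $Y(u)$ be the least value of $Z$ among the children of $u$. Thus $Z(u)=d_u$ for a trap, and $Z(u)=\max(d_u,Y(u))$ otherwise.

Write $F(h)=P(Y<h)$. The $Z$-values of the children of a vertex form a Poisson process. Its mean number of points below $h$ is $G(h)=h$ for $h\le\epsilon$, and

$$G(h)=\epsilon+(h-\epsilon)F(h)=-\ln(1-F(h))\qquad(\epsilon<h<\Lambda).\tag{S7}$$

Solving for $h$ shows that $F$ is smooth and strictly increasing in the latter range.

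Given $Z(u)=h>\epsilon$, call $u$ a *bottleneck* if $d_u=h$. Since $G'=F+(h-\epsilon)F'$ and $F'=(1-F)G'$, this has probability $F/G'=1-(h-\epsilon)(1-F)$. In terms of $f=F(h)$, that probability is

$$q(f)=1+\frac{1-f}f\big(\ln(1-f)+\epsilon\big)=\Big(\frac f2+\frac\epsilon f\Big)(1+O(f)).\tag{S8}$$

For $f\le1/2$, we also have $q(f)\ge\frac12(f/2+\epsilon/f)$.

### Length of the backbone

Fix $\lambda\in(1,1.1)$ and let $f_0=F(\lambda)$. By (S7), $f_0$ tends to the survival probability of a Poisson$(\lambda)$ branching process. This limit is positive, less than $1/2$, and $O(\lambda-1)$.

Let $v$ have label in $(\epsilon,\lambda)$, and condition its subtree on $Y(v)<\lambda$. The *backbone* $u_0=v,u_1,\dots,u_m=v^*$ always follows the child of least $Z$, and ends at its first trap.

For $k\ge1$, the values $f_k=F(Z(u_k))$ form a Markov chain, with $f_1$ uniform on $(0,f_0)$. From $f$, the chain stays put with probability $1-q(f)$. Otherwise the vertex is a bottleneck, its subtree is conditioned on $Y<Z$, and the next value is uniform on $(0,f)$. The chain ends on falling below $f_\epsilon=1-e^{-\epsilon}$.

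Its distinct values above $f_\epsilon$ are thus a Poisson process of intensity $df/f$, each held for a geometric number of steps of mean $1/q(f)$. With $a=e^{s\sqrt\epsilon}-1$, this gives

$$\mathbb E\,e^{-s\sqrt\epsilon\,(m-1)}=\exp\left(-\int_{f_\epsilon}^{f_0}\frac a{a+q(f)}\,\frac{df}f\right).$$

Substitute $f=\sqrt{2\epsilon}\,e^w$, so that $f/2+\epsilon/f=\sqrt{2\epsilon}\cosh w$. Dominated convergence gives (6). The final value of the chain is uniform on $(0,f_\epsilon)$. Therefore

$$m/\sqrt\theta\Rightarrow\mathcal L,\qquad d_{v^*}/\epsilon\Rightarrow\mathrm{Uniform}(0,1).\tag{S9}$$

### Side clusters

For $k<m$, the *side cluster* of $u_k$ consists of $u_k$ and the descendants reached from it through labels below $Z(u_k)$, avoiding $u_{k+1}$. Let $\mathcal V$ be the union of the side clusters and $\{v^*\}$.

A bottleneck of label $h$ has a second child with $Z<h$ with probability at most $G(h)\le2F(h)$. Likewise, $v$ has a second child with $Z<\lambda$ with probability at most $2f_0$. The total probability of these events is at most $2f_0+\int_0^{f_0}2f\,df/f=4f_0$.

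Otherwise, no side cluster contains a trap. A cluster below level $h$ that is conditioned to contain no trap is a Poisson branching process with mean $(h-\epsilon)(1-F(h))=1-q$. Its mean size is $1/q$. Hence the expectation of $|\mathcal V|$ on this event is at most

$$1+\frac1{q(f_0)}+\int_{f_\epsilon}^{f_0}\frac{df}{f\,q(f)^2}\le C\theta,\tag{S10}$$

with $C$ independent of $\lambda$.

Finally, $\mathcal V$ can be found by an exploration. *Invade* from $v$: always open the lowest unopened vertex seen below $v$, until a trap appears. A vertex that branches off at $u_k$ is opened only if its label is lower than that of the first unopened backbone vertex, and hence lower than $Z(u_{k+1})$. It therefore belongs to $\mathcal V$. It has no trap as a child, by the choice of $u_{k+1}$. The invasion thus stays in $\mathcal V$ and reveals the backbone, after which the side clusters can be opened.

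## Supplementary Note 5: Glauber dynamics on the tree

We first forbid moves to labels above $\Lambda$ and study the resulting walk on the Poisson tree. By (3), it is reversible for the weights $d_u^{-n}$, and the edge $uu'$ has resistance $d_u^n+d_{u'}^n$. Let $\mathsf r$ denote the sum of resistances along a path. On a finite tree, for a walk started at $u$, the standard electrical formulae [19] give

$$P_u(\text{hit }b\text{ before }a)\le\frac{\mathsf r(u,a)}{\mathsf r(u,b)},\qquad\mathbb E_u[\text{time at }u'\text{ before hitting }a]\le\frac{\mathsf r(u,a)}{d_{u'}^n}.\tag{S11}$$

We apply these to finite subtrees together with their outer neighbours.

The explorations below see at most $N^{0.02}$ labels whp. By a union bound, whp any two of them differ by a factor of at least $1+N^{-1/2}$. Their $n$th powers then differ by a factor of at least $e^{c\sqrt N}$. We call this *separation*.

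### The frozen state

By separation, the walk first descends. At each vertex it jumps, after a time of mean $O(1)$, to a uniformly chosen lower child, up to an error $Ne^{-c\sqrt N}$. From label $d$, it stops with probability $e^{-d}$. Otherwise the next label is uniform on $(0,d)$. The root label diverges, so whp the descent has at least one step. It has $O_P(\ln N)$ steps and ends at a local minimum, where the walk remains until time $N$.

Let $d$ be the label of this minimum, and $d_+$ the least label among its neighbours. Before conditioning on stopping, the label of a vertex of the descent is uniform below its parent's label and independent of its children. Conditional on stopping there, $d$ is therefore uniform on $(0,d_+)$.

The rate of leaving lies between $\frac12(d/d_+)^n$ and $N(d/d_+)^n$. This remains true in the network when the forbidden moves are restored. So the $n$th root of the departure time converges in law to the reciprocal of a uniform variable. That law is continuous, so the distribution functions converge uniformly. With Lemma 5, this proves Theorem 2(a).

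### Entering a nearly critical cluster

Fix a large constant $R$. We take limits in the order $N\to\infty$, then $\lambda\downarrow1$, then $R\to\infty$, and discard events whose probability vanishes in that limit.

Let $o$ be the first vertex of the descent with label at most $R$. We may assume that $o$ exists, that $d_o>2$, and that $o$ begins an infinite downward path with labels at most $R-1$. The frozen state is within distance $O_P(1)$ of $o$.

For fixed $k$, consider the vertices within depth $k$ of $o$ that are joined to it through labels at most $R$. There are $O_P(1)$ of them, and their labels are bounded away from zero in probability. The path above has resistance at most $2k(R-1)^n$ down to depth $k$. By (S11), whp the walk reaches depth $k$ before any label above $R$, and it does so in time $e^{O_P(n)}=o(t)$.

Whenever the walk first enters a component of $\{d<\lambda\}$, it enters at the top vertex, whose subtree is unexamined. Pause the walk and invade from that vertex, until a trap appears or the labels below $\lambda$ are exhausted. Each such trial finds a trap with conditional probability $f_0$. Let $v$ be the top vertex of the first successful trial. Its subtree has the law conditioned on $Y(v)<\lambda$.

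The number of failed trials is $O_P(1)$. Each has size $O_P(1)$, because a trap-free component is a finite Poisson$(\lambda)$ cluster. Also, after a first visit to a vertex with label in $[\lambda,R]$, the next jump starts a new trial with probability at least $c(R)>0$. To see this, consider the event that the vertex has one child below $1$ and no other child below $R+1$.

The walk therefore visits $O_P(1)$ vertices after $o$ before it reaches either $v$ or a label above $R$. Taking $k$ large above shows that whp it reaches $v$ first, in time $o(t)$ and at distance $O_P(1)$ from $o$. In particular, $v$ is whp not a trap, and Supplementary Note 4 applies.

### Reaching the trap

Complete the exploration by opening $\mathcal V$. By (S10), we may assume that it uses at most $R\theta$ openings from $o$ onwards. We may also assume the following:

1. No label seen lies in $(\epsilon,\lambda^2\epsilon)$. The exceptional probability is at most $R(\lambda^2-1)$.
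2. $d_{v^*}\le\epsilon/\lambda^2$. This follows from (S9).
3. The component $\mathcal C$ of $v^*$ in $\{d<1/\lambda\}$ has at most $\theta$ vertices and contains no other trap.

For the third property, whenever a vertex with label at least $1/\lambda$ is opened, reveal all descendants joined to it through labels below $1/\lambda$. This gives at most $R\theta$ subcritical families, one of which contains $\mathcal C$. For fixed $\lambda$, each family has two traps with probability $O(\epsilon^2)$, and more than $\theta$ vertices with probability $O(e^{-c\theta})$. A union bound suffices.

The largest label on the backbone from $u_k$ onwards is $Z(u_k)$, so $\mathsf r(u_k,v^*)\le2mZ(u_k)^n$. A vertex outside $\mathcal V$ that is adjacent to the side cluster of $u_k$ has label above $Z(u_k)$. This includes the parent of $v$. Such a vertex can only be reached after a visit to $u_k$. By (S11) and separation, it is hit before $v^*$ with probability at most $2me^{-c\sqrt N}$.

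So whp the walk reaches $v^*$ without leaving $\mathcal V$. By property 1 and (S11), the expected time spent in $\mathcal V$ before reaching $v^*$ or leaving is at most

$$|\mathcal V|\,(\lambda^2\epsilon)^{-n}\,2m\lambda^n\le N\lambda^{-n}t=o(t).$$

### Remaining in the trap

Suppose that $d_{v^*}\le\epsilon'/\lambda^2$ for some $\epsilon'\le\epsilon$. Start the walk at $v^*$. By reversibility, it is at $u$ at any given time with probability at most $(d_{v^*}/d_u)^n$. For $u\in\mathcal C\setminus\{v^*\}$, this is at most $\lambda^{-2n}$.

The expected rate of jumps across any edge leaving $\mathcal C$ is likewise at most $(\lambda d_{v^*})^n\le(\epsilon'/\lambda)^n$. Hence, up to an error $O(N\lambda^{-n})$, the walk stays in $\mathcal C$ for a time $(1/\epsilon')^n$ and is at $v^*$ at any prescribed moment of that period.

Taking $\epsilon'=\epsilon$ shows that the walk is at $v^*$ at time $t$. Its distance from the frozen state is then $m+O_P(1)$, and (S9) gives the law in Theorem 2(b).

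For two admissible times, put $\epsilon_i=t_i^{-|\gamma|}$ and construct $v^*$ with $\epsilon_1$. If $d_{v^*}\le\epsilon_2/\lambda^2$, the choice $\epsilon'=\epsilon_2$ shows that the walk is at $v^*$ at both times. Conversely, the construction with $\epsilon_2$ shows that the label at time $t_2$ is whp at most $\epsilon_2$. Equality of the two states therefore requires $d_{v^*}\le\epsilon_2$. By (S9), its probability is $\epsilon_2/\epsilon_1+o(1)$, which is the law in Theorem 2(c).

### Return to the network

By time $t$, the walk has visited $O_P(\theta+\ln N)$ vertices, and $\theta+\ln N=o(K)$. Opening each state on its first visit is an exploration. Lemma 5 therefore transfers the conclusions to the network with moves above $\Lambda$ forbidden. The time of update $\tau_1$ is $O_P(1)$ and does not affect them.

It remains to restore the forbidden moves. From label $d$, their total rate is at most $N(d/\Lambda)^n$. Before reaching $o$, the walk spends time at most $N$ at labels below $\Lambda(1-N^{-0.005})$. Afterwards its labels are at most $R$. The integrated rate up to time $t$ is thus at most

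$$N^2(1-N^{-0.005})^n+N(R\theta/\Lambda)^n\to0.$$

This proves Theorem 2(b) and (c).

Finally, take $\theta=N^{1/200}$. Whp $\tau<T\le\tau_1$, and $\lesssim1$ neurons flip between $\tau$ and $\tau_1$. Only $O_P(N^{1/200})$ states are visited from then until time $N^{n/200}$. They form a connected set, so whp all of them lie within distance $N^{1/100}$ of $x(N)$. This proves Theorem 2(d). ∎
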